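# Extreme Bounds for a Treatment Effect and the Shared-Coefficient Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ertefaie, Asgharian and Stephens (2013) select confounders with a likelihood in which each covariate has the same coefficient in the outcome and treatment models. We ask what the false positives of this likelihood do to the estimated treatment effect, and whether any selection rule could do worse. Let at most $k$ of $p$ covariates be selected from $n$ observations, and put $c=k\log(ep/k)/n$. For well-conditioned Gaussian data, with no sparsity assumption, the largest centred $t$ statistic for the treatment is $\sqrt n\sinh c+O_P(\sqrt k)$. For sub-Gaussian data the uniform error of the treatment coefficient is $O_P(\sqrt{k/n}+c)$, which improves on the known order $\sqrt c$. In its authors' Gaussian model, the best-subset form of the shared-coefficient likelihood attains the extreme value. Its error is asymptotically $-\tanh c$, even though it selects every confounder. We also find the sharp number of noise covariates needed to reverse the sign of an estimate.

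## 1. Introduction

An analyst who estimates a treatment effect from observational data must decide which covariates to adjust for. Omitting a confounder causes bias, whereas including an irrelevant covariate is expected to cost one degree of freedom. Confounder selection methods therefore tend to err on the side of inclusion.

Ertefaie et al. (2013) do this with a joint likelihood in which one coefficient vector serves both the outcome and the treatment model. A covariate that is weak in one model can then be rescued by the other. They note that the two associations may cancel, and show that this happens only on a set of measure zero. Their theory keeps $p$ fixed and has no false positives in the limit. With many covariates, however, a shared coefficient favours noise variables whose chance associations with outcome and treatment have the same sign. Each of these looks like a confounder, and all of them move the estimate the same way.

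To judge this effect one needs to know how far an arbitrary selection rule can move the estimate. This is the problem of post-selection inference for one protected coefficient (Berk et al., 2013). For random covariates, Kuchibhotla et al. (2018) bound the error of the whole coefficient vector, uniformly over submodels, by $O_P(\sqrt c)$. Bachoc et al. (2018) improve on this for nearly orthogonal designs. For independent design entries and a target defined conditionally on the design, they obtain the order $\sqrt{\log p/n}+c$ for each coordinate. Their bound returns to $\sqrt c$ when the correlations do not vanish. Neither paper gives a sharp constant.

Noise covariates have also been studied directly. Fan et al. (2018) approximate the law of their largest multiple correlation with one response when $k\log(pn)=o(n^{1/7})$. Davies and Dümbgen (2019) use exact beta laws for Gaussian covariates in stepwise regression. Hu and Yang (2026) show that a search over auxiliary variables can reverse a sign and produce very large $t$ statistics. Cinelli and Hazlett (2020) and Tsao et al. (2024) bound the change in an estimate or $t$ statistic in terms of given partial $R^2$ values.

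The aim of this paper is to find the extreme value itself, for correlated covariates and arbitrary regression coefficients, and to place the shared-coefficient likelihood relative to it. The main tool is that, for a well-conditioned covariance matrix, the population regressions on all $k$-subsets have metric entropy of order $k$, whatever the value of $p$.

We treat least squares adjustment and the Gaussian form of the likelihood, which Ertefaie et al. use in their analysis of cancellation. Their logistic link and adaptive penalty weights are not analysed.

## 2. Preliminaries & Notation

Let $Y$ be the outcome, $D$ the treatment and $X\in\mathbb R^p$ the covariates, and write $W=(Y,D)'$. Bold letters denote data matrices with $n$ rows. The rows are independent copies of $(W,X)$, except where stated in condition C4 below. Maxima over $T$ range over subsets of $[p]=\{1,\dots,p\}$ with $|T|\le k$. Put

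$$\ell=\log(ep/k),\qquad c=\frac{k\ell}{n},\qquad \delta=\frac{k(1+\log\ell)}{n},\qquad \varepsilon=\sqrt{\frac kn}.$$

There are at most $e^{k\ell}$ sets $T$. We assume throughout that

$$1\le k\le p,\qquad k/n\to0,\qquad c=O(1).$$

Then $\delta\le c$ and $\delta=O(\varepsilon)$. Moreover, $\delta=o(c)$ if $p/k\to\infty$, and $\varepsilon=o(c)$ if $k\ell^2/n\to\infty$.

### 2.1 The adjusted estimator

Let $M_T$ be the covariance matrix of the residual from the population linear regression of $W$ on $X_T$. Its sample version is $\widehat M_T=\mathbf W'(I-P_T)\mathbf W/n$, where $P_T$ projects onto the columns of $\mathbf X_T$. For a positive definite $2\times2$ matrix $M$ define

$$\theta(M)=M_{12}/M_{22},\qquad \sigma(M)=\sqrt{\det M}/M_{22}.$$

Write $\theta_T,\sigma_T$ for the values at $M_T$, and $\hat\theta_T,\hat\sigma_T$ for those at $\widehat M_T$. Then $\hat\theta_T$ is the least squares coefficient of $D$ adjusted for $X_T$. Its usual $t$ statistic, centred at its target, is

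$$t_T=\sqrt{n-|T|-1}\;(\hat\theta_T-\theta_T)/\hat\sigma_T .$$

**Remark 1:** Ertefaie et al. regress $Y$ on the treatment residual and the selected covariates. With a linear working model for the treatment, that estimator is exactly $\hat\theta_T$. In a linear structural model with no unmeasured confounders, the causal effect is $\theta_{[p]}$.

### 2.2 The estimate and its standard error as one point

We compare two matrices by

$$d(M,M_0)=\frac12\log\frac{\lambda_{\max}(M_0^{-1}M)}{\lambda_{\min}(M_0^{-1}M)} .$$

This is unchanged by rescaling either matrix or by a common change of basis. It is classical that $d$ is the hyperbolic distance between the corresponding points $\theta+i\sigma$ of the upper half-plane. For real $a$, the function

$$z_a(M)=\operatorname{arsinh}\frac{\theta(M)-a}{\sigma(M)}$$

is the signed distance to the vertical line through $a$. It is therefore 1-Lipschitz for $d$, as is $\log\sigma$. The value $z_0(M)$ is Fisher's transform $\operatorname{artanh}\rho$ of the correlation $\rho$ in $M$.

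For real $\gamma$ let $u_\gamma=(1,-\gamma)'$, and let $u_\infty=(0,1)'$. For $r\ge0$ define

$$F_{\gamma,r}(M)=M-(1-e^{-2r})\frac{Mu_\gamma u_\gamma'M}{u_\gamma'Mu_\gamma}.$$

This multiplies the variance of $Y-\gamma D$ by $e^{-2r}$ and leaves the combination uncorrelated with it unchanged. It moves $\theta+i\sigma$ a distance $r$ along the geodesic towards the boundary point $\gamma$. With $g=\theta(M)-\gamma$ and $\sigma=\sigma(M)$, direct calculation gives

$$\theta\{F_{\gamma,r}(M)\}-\theta(M)=-\frac{g\sigma^2(1-e^{-2r})}{\sigma^2+g^2e^{-2r}} .\tag{1}$$

Section 3 states the results, Section 4 examines their sharpness, and Section 5 discusses their limits. The proofs are in the appendices.

## 3. Selection and Treatment Effect Estimation

### 3.1 Likelihood construction

In its Gaussian form, the shared-coefficient likelihood leads to the criterion

$$Q(\alpha,\beta)=\|\mathbf Y-\beta\mathbf D-\mathbf X\alpha\|^2+\|\mathbf D-\mathbf X\alpha\|^2 .$$

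Let $(\hat\alpha,\hat\beta)$ minimize $Q$ over vectors $\alpha$ with at most $k$ nonzero entries. The parameter $\beta$ may be free or held at a given value. Let $\widehat T$ be the support of $\hat\alpha$. The parallelogram law gives

$$2Q(\alpha,\beta)=\|\mathbf Y-(\beta+1)\mathbf D\|^2+\|\mathbf Y-(\beta-1)\mathbf D-2\mathbf X\alpha\|^2 .\tag{2}$$

Write $T_\gamma$ for any set minimizing $u_\gamma'\widehat M_Tu_\gamma$, that is, a best subset for the single response $Y-\gamma D$. By (2), $\widehat T$ is such a set, with $\gamma$ equal to $\hat\gamma=\hat\beta-1$.

We shall see that overfitting this response moves the estimate along $F_{\gamma,r}$. The path is vertical when $\gamma=\theta$ or $\gamma=\infty$, that is, when we select on the outcome with the treatment effect removed or on the treatment alone. Only the standard error then changes to first order. The shared coefficient displaces $\gamma$ from $\hat\beta$ by one unit, and by (1) this turns overfitting into bias.

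### 3.2 Main Theorems

We use the following conditions, with fixed constants $\kappa$ and $K$.

- **C1.** $X$ is centred, and its covariance matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.
- **C2.** $W$ is centred and $M_{[p]}\succeq M_\emptyset/\kappa\succ0$. Every linear combination $Z$ of $(W,X)$ satisfies $\|Z\|_{\psi_2}\le K\|Z\|_{L_2}$, where $\psi_2$ denotes the sub-Gaussian norm.
- **C3.** C2 holds and $(W,X)$ is jointly Gaussian.
- **C4.** The rows of $\mathbf X$ are independent $N(0,\Sigma)$ vectors, and $\mathbf W$ is any matrix of rank two that is independent of $\mathbf X$.

The laws may vary with $n$. Implied constants depend only on $\kappa$, $K$ and the bound on $c$, unless another quantity is declared fixed or bounded.

The first theorem concerns pure noise covariates. It places no model on the outcome or treatment, so either may be binary.

**Theorem 1 (Noise covariates).** *Suppose C1 and C4 hold.*

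*(a)* $\max_T d(\widehat M_T,\widehat M_\emptyset)=c+O_P(\delta)$.

*(b) Uniformly in $\gamma\in\mathbb R\cup\{\infty\}$,*

$$d(\widehat M_{T_\gamma},\widehat M_\emptyset)=c+O_P(\delta),\qquad d\{\widehat M_{T_\gamma},F_{\gamma,c}(\widehat M_\emptyset)\}=O_P(\sqrt{c\delta}).$$

*(c) Let $\hat\rho_T$ be the partial correlation computed from $\widehat M_T$. For either sign,*

$$\max_T\ \pm\frac{\hat\theta_T-\hat\theta_\emptyset}{\hat\sigma_T}=\sinh c+O_P(\delta),\qquad \max_T\ \pm(\operatorname{artanh}\hat\rho_T-\operatorname{artanh}\hat\rho_\emptyset)=c+O_P(\delta).$$

*To this accuracy, the first maximum is attained by $T_\gamma$ with $\gamma=\hat\theta_\emptyset\pm\hat\sigma_\emptyset$.*

An intercept, or other compulsory regressors, can be projected out first and $n$ reduced accordingly, provided $\mathbf X$ is independent of them and $\mathbf W$ jointly.

**Remark 2:** When $p/k\to\infty$, part (c) gives a sharp threshold for sign reversal:

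$$k\log(p/k)\sim\frac n2\log\frac{1+|\hat\rho_\emptyset|}{1-|\hat\rho_\emptyset|}.$$

If the left side exceeds the right by a fixed factor greater than one, some $k$ noise covariates reverse the sign with probability tending to one. If it falls short by such a factor, the probability tends to zero. The right side is $n$ times Wyner's common information for a Gaussian pair with correlation $\hat\rho_\emptyset$ (see Xu et al., 2016).

The next theorem allows any number of confounders, instruments and outcome predictors.

**Theorem 2 (Arbitrary covariates).** *Suppose C1 holds.*

*(a) Under C2, if $c\to0$, then $\max_T d(\widehat M_T,M_T)=O_P(\varepsilon+c)$. In particular,*

$$\max_T\frac{|\hat\theta_T-\theta_T|}{\sigma_T}=O_P\left(\sqrt{\frac kn}+\frac{k\log(ep/k)}n\right).$$

*(b) Under C3, $\max_T d(\widehat M_T,M_T)=c+O_P(\varepsilon)$ and, for either sign,*

$$\max_T\ \pm t_T=\sqrt n\,\sinh c+O_P(\sqrt k).$$

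Part (a) needs no correctly specified model, and its bound is $o(\sqrt c)$ whenever $p/k\to\infty$. Part (b) identifies the post-selection constant when $k\ell^2/n\to\infty$. In that range the intervals $\hat\theta_T\pm A\hat\sigma_T\sinh c$ have simultaneous coverage tending to one for every $A>1$, and to zero for every $0<A<1$. The constant depends on neither $\Sigma$ nor the regression coefficients.

We now return to the shared-coefficient likelihood, under the exact sparsity assumed by Ertefaie et al.

**Theorem 3 (Shared coefficient).** *Suppose C1 and C3 hold. Suppose that $M_S=M_{[p]}$ for a set $S$ of size $s\le k/2$, with $s\ell/n\to0$. Put*

$$\eta=\varepsilon+\frac{s\ell}n,\qquad h=\frac12\log\frac{\det M_{\widehat T}}{\det M_S}\in[0,\log\kappa].$$

*(a) Both $d(\widehat M_{\widehat T},M_{\widehat T})$ and $\max_Td(\widehat M_T,M_T)$ equal $c+O_P(\eta)$.*

*(b) Relative to the true model,*

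$$d(\widehat M_{\widehat T},M_S)=c+h+O_P(\eta),\qquad d\{\widehat M_{\widehat T},F_{\hat\gamma,c+h}(M_S)\}=O_P\big(\eta+\sqrt{(c+h)\eta}\big).$$

*If $s$ is bounded and $X_S$ is independent of the other covariates, the same statements hold with $\eta=\delta+s\ell/n+n^{-1/2}$.*

The term $h$ measures the real signal that was omitted, for example through cancellation, and $c$ measures the effect of false positives. Part (b) shows that the two act along the same geodesic and in the same direction. To this accuracy they cannot offset each other.

The following model is that of Appendix B of Ertefaie et al., with more covariates. As there, the errors have unit variance and $\beta$ is treated as known.

**Corollary 4.** *Let $X\sim N(0,I_p)$ and*

$$D=a_D'X+e_D,\qquad Y=\theta D+a_Y'X+e_Y,$$

*where the errors are standard normal and independent of each other and of $X$. Suppose $a_D$ and $a_Y$ have fixed entries on a fixed set $S$ and vanish elsewhere, with $a_{Dj}+a_{Yj}\ne0$ for $j\in S$. Hold $\beta=\theta$. If $k$, $p/k$ and $k\ell/\sqrt n$ tend to infinity, then $\Pr(S\subseteq\widehat T)\to1$ and*

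$$\hat\theta_{\widehat T}-\theta=-\{1+o_P(1)\}\tanh c .$$

*Both $t_{\widehat T}$ and $\min_Tt_T$ equal $-\{1+o_P(1)\}\sqrt n\sinh c$.*

Here nothing cancels and every confounder is found. Yet the coverage of the usual confidence interval tends to zero, and no choice of $k$ covariates gives an asymptotically more negative $t$ statistic.

### 3.3 Other penalties

With $\beta$ fixed, (2) shows that a LASSO or SCAD penalty also yields a regression of the single response $Y-\gamma D$. The penalty affects how far the estimate moves, but not the direction.

**Proposition 5.** *Suppose C1 and C4 hold. Fix $\gamma$ and let $\mathbf y=\mathbf Wu_\gamma$. Let $T$, with $|T|\le k$, be any measurable function of $(\mathbf X'\mathbf X,\mathbf X'\mathbf y,\mathbf y'\mathbf y)$. Put $r=-\frac12\log(1-\|P_T\mathbf y\|^2/\|\mathbf y\|^2)$. Then*

$$d\{\widehat M_T,F_{\gamma,r}(\widehat M_\emptyset)\}=O_P\big(k/n+\sqrt{c/n}\big).$$

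## 4. Examples

In the first two examples $D$ is standard normal and independent of everything else, so $\theta_T=0$ for all $T$. Let $G_T$ be the sample second moment matrix of the population residuals of $W$ on $X_T$.

**The term $\sqrt k$ cannot be removed.** Let $e,X_1,\dots,X_p$ be independent standard normal variables, let $k\to\infty$, and take $Y=e+k^{-1/2}\sum_{j\le k}X_j$. Choose $T=\{j\le k:\mathbf X_j'\mathbf D<0\}$. By the law of large numbers, the off-diagonal entry of $G_T$ is $\{1+o_P(1)\}\varepsilon/\sqrt{2\pi}$. Lemmas 6 and 7, applied to the first $k$ covariates, give $d(\widehat M_T,G_T)=O_P(\varepsilon^2)$. Hence $t_T$ is of order $\sqrt k$, which dominates $\sqrt n\sinh c$ when $k\ell^2=o(n)$.

**The bound on the spectrum cannot be removed.** Let $p=km$ with $m\to\infty$ and $c\to0$. With independent standard normal $e,U_i,\xi_{ij}$, take

$$X_{ij}=(U_i+\xi_{ij})/\sqrt2\quad(i\le k,\ j\le m),\qquad Y=e+k^{-1/2}\sum_iU_i .$$

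The eigenvalues of $\Sigma$ are $1/2$ and $(m+1)/2$. In block $i$, select the index $j_i$ that minimizes $\boldsymbol\xi_{ij}'\mathbf D$. The population residual of $Y$ is $e+\sum_i(U_i-\xi_{ij_i})/(2\sqrt k)$, so the off-diagonal entry of $G_T$ is $\{1+o_P(1)\}\sqrt{c/2}$. Lemma 7 needs no eigenvalue bound, and with Lemma 6 it gives $d(\widehat M_T,G_T)=O_P(c)$. The error is therefore of order $\sqrt c$.

**A case left open by Bachoc et al.** For designs with restricted isometry constant $\varrho\to0$, where $\varrho\sqrt{k\ell/\log p}\to\infty$, their Corollary 4.3 bounds the post-selection constant by $O(\varrho\sqrt{k\ell})$. Their lower bound matches when $\varrho$ decays as a power of $p$. Theorem 1 shows that this restriction is unnecessary when $\ell\to\infty$.

Take independent standard normal entries for $(\mathbf Y,\mathbf D,\mathbf X)$, with $n=\lceil Ak\ell/\varrho^2\rceil$ and $A$ a large constant. By R4 below and a union bound, the design $(\mathbf D,\mathbf X)$ has restricted isometry constant of order $k+1$ at most $\varrho$, with probability tending to one. Theorem 1(c) gives $\max_Tt_T=\{1+o_P(1)\}\varrho\sqrt{k\ell/A}$. By Lemma 7 the residual variance estimates are uniformly consistent, so the same holds with known variance. Conditioning on the design then gives fixed designs that attain the order $\varrho\sqrt{k\ell}$.

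## 5. Discussion

The largest error that selection can cause in a treatment coefficient has two parts. Real predictors contribute at most the order $\sqrt{k/n}$, however many candidates there are. Chance associations with both outcome and treatment contribute $k\log(p/k)/n$. A shared coefficient searches for exactly these chance associations.

Our results do not contradict the fixed-dimensional oracle property of Ertefaie et al., since a penalty that removes all false positives also removes their effect. They show that generous selection is not a safe default for this likelihood. The later method of Ertefaie et al. (2015) combines absolute associations, and double selection (Belloni et al., 2014) uses two separate regressions. Our upper bounds cover least squares adjustment after either method, but Theorem 3 does not apply to them.

The exact constants are proved only for Gaussian covariates. They are also approached slowly, because $\delta/c=(1+\log\ell)/\ell$. Under C4, inequality (4) below provides an explicit finite-sample bound. The corresponding constants for a logistic treatment model remain to be found.

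## Appendix A. Required results

Besides Dudley's entropy inequality, we use four published results.

- **R1** (Wilks' distribution; Anderson, 2003, §8.4). Let $\mathbf E$ be a fixed $n\times2$ matrix of rank two. Let $P$ project onto a uniformly distributed subspace of dimension $j$, where $1\le j\le n-2$. If $\Lambda=\det\{\mathbf E'(I-P)\mathbf E\}/\det(\mathbf E'\mathbf E)$, then $\sqrt\Lambda\sim\mathrm{Beta}(n-j-1,j)$.
- **R2** (Spielman and Srivastava, 2012). Let $A$ be a nonzero positive semidefinite $p\times p$ matrix and let $0<t<1$. There is a set $J$ with $|J|\ge\lfloor t^2\operatorname{tr}A/\|A\|\rfloor$ and $A_{JJ}\succeq(1-t)^2(\operatorname{tr}A/p)I$.

In R3 and R4, $\mathbf Z$ is an $n\times q$ matrix with independent, centred, isotropic rows of sub-Gaussian norm at most $K$.

- **R3** (Liaw et al., 2017; Vershynin, 2018, Theorem 9.1.1). For bounded $V\subset\mathbb R^q$ and $\xi\sim N(0,I_q)$,
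$$\mathbb E\sup_{v\in V}\big|\|\mathbf Zv\|-\sqrt n\|v\|\big|\le CK^2\,\mathbb E\sup_{v\in V}|\xi'v| .$$
- **R4** (Vershynin, 2018, Theorem 4.6.1 and its proof). With probability at least $1-2e^{-t^2}$, we have $\|\mathbf Z'\mathbf Z/n-I\|\le K^2\max(\Delta,\Delta^2)$, where $\Delta=C(\sqrt q+t)/\sqrt n$.

## Appendix B. Lemmas

**Lemma 6.** *Let $M$ and $M_0$ be positive definite, and let $0\le r\le r_0$ and $0\le\eta\le1$. Suppose*

$$M\preceq e^\eta M_0,\qquad\det M\ge e^{-2r-\eta}\det M_0 .\tag{3}$$

*(i) Then $d(M,M_0)\le r+2\eta$.*

*(ii) Suppose also that $u_\gamma'Mu_\gamma\le e^{-2r+\eta}u_\gamma'M_0u_\gamma$. Then $u_\gamma'Mu_\gamma=e^{-2r+O(\eta)}u_\gamma'M_0u_\gamma$, and*

$$d(M,M_0)\ge r-2\eta,\qquad d\{M,F_{\gamma,r}(M_0)\}=O(\eta+\sqrt{r\eta}).$$

*(iii) If, in (ii), $\gamma=a\pm R$ with $R=\sqrt{\{\theta(M_0)-a\}^2+\sigma(M_0)^2}$, then $z_a(M)=z_a(M_0)\pm r+O(\eta)$.*

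*The implied constants depend only on $r_0$.*

*Proof.* Choose a basis in which $M_0=I$ and $u_\gamma$ is a multiple of the first basis vector. Then

$$d(M,I)=\log\lambda_{\max}(M)-\tfrac12\log\det M=\tfrac12\log\det M-\log\lambda_{\min}(M).$$

This gives (i) and the lower bound in (ii).

Under (ii), the entries of $M$ satisfy $m_{11}\le e^{-2r+\eta}$, $m_{22}\le e^\eta$ and $m_{11}m_{22}\ge\det M\ge e^{-2r-\eta}$. Hence

$$m_{11}=e^{-2r+O(\eta)},\qquad m_{22}=e^{O(\eta)},\qquad\det M=e^{-2r+O(\eta)} .$$

Since $e^\eta I-M\succeq0$, we also have $m_{12}^2\le(e^\eta-m_{11})(e^\eta-m_{22})=O\{(r+\eta)\eta\}$. Now $F_{\gamma,r}(I)=\operatorname{diag}(e^{-2r},1)$. The eigenvalues of this matrix and of $M$ lie in a fixed compact subset of $(0,\infty)$, where $d$ is bounded by a multiple of the norm distance. This proves (ii).

For (iii), the combinations $y_\pm=Y-aD\pm RD$ are uncorrelated under $M_0$. Let $v_\pm$ be their variances under $M_0$. If $\gamma=a-R$, we may take the standardized pair $(y_+,y_-)$ as our basis. Changing basis gives

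$$\sinh z_a(M)=\frac{v_+m_{11}-v_-m_{22}}{2\sqrt{v_+v_-\det M}}=e^{O(\eta)}\sinh\left(\frac12\log\frac{v_+m_{11}}{v_-m_{22}}\right).$$

The first equality also gives $z_a(M_0)=\frac12\log(v_+/v_-)$, so the last argument is $z_a(M_0)-r+O(\eta)$. The claim follows because $t\mapsto\operatorname{arsinh}(e^tx)$ is 1-Lipschitz. For $\gamma=a+R$, interchange $y_+$ and $y_-$. ∎

**Lemma 7.** *Let $X$ be centred Gaussian with nonsingular covariance. For each $T$, let $\mathbf E_T$ be an $n\times2$ matrix of rank two, independent of $\mathbf X_T$. Put $\Lambda_T=\det\{\mathbf E_T'(I-P_T)\mathbf E_T\}/\det(\mathbf E_T'\mathbf E_T)$. For $x>0$, with probability at least $1-e^{-x}$,*

$$\max_T\left(-\tfrac12\log\Lambda_T\right)\le\frac{(1+1/\ell)\{k\ell+k\log(1+\ell)+x\}}{n-k-1}.\tag{4}$$

*In particular, the maximum is at most $c+O_P(\delta)$.*

*Proof.* The column space of $\mathbf X_T$ is uniformly distributed. By R1, $-\frac12\log\Lambda_T$ is distributed as a sum of $|T|$ independent exponential variables with rates $n-|T|-1,\dots,n-2$. Thus $-\frac12(n-k-1)\log\Lambda_T$ is stochastically dominated by a Gamma$(k,1)$ variable. Chernoff's bound with parameter $\ell/(1+\ell)$ shows that this variable exceeds $t$ with probability at most $(1+\ell)^ke^{-t\ell/(1+\ell)}$. A union bound over at most $e^{k\ell}$ sets gives (4). ∎

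The next lemma uses the groupwise greedy search of Venkataramanan et al. (2014), who attain the Gaussian distortion-rate function with independent columns. Here the columns may be correlated with each other and with the response.

**Lemma 8.** *Suppose C1 holds. Then*

$$\min_Tu'\widehat M_Tu\le e^{-2c+O_P(\delta)}\,u'\widehat M_\emptyset u$$

*for each nonrandom $u\neq0$ under C3, and uniformly in $u$ under C4.*

*Proof.* Let $\ell_0$ be a large constant. If $\ell\le\ell_0$, then $c=O(\delta)$ and $T=\emptyset$ suffices. Assume $\ell>\ell_0$.

*Step 1: extracting independent noise.* Put $\Gamma=\operatorname{Cov}(X,W)M_\emptyset^{-1/2}$ under C3, and $\Gamma=0$ under C4. Given $\mathbf W$, the rows of $\mathbf X$ are independent Gaussian vectors with covariance $\widetilde\Sigma=\Sigma-\Gamma\Gamma'$. The matrix $\Gamma\Gamma'\preceq\Sigma$ has rank at most two, so $\operatorname{tr}\widetilde\Sigma\ge p-2\kappa$. Apply R2 with $t=1/\ell$. Since $p\ge e^{\ell-1}\ge2\kappa\ell$, we obtain a set $J$ with

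$$|J|\ge\lfloor(p-2\kappa)/(\kappa\ell^2)\rfloor,\qquad\widetilde\Sigma_{JJ}\succeq(1-3/\ell)I .$$

We may therefore represent the data as

$$(1-3/\ell)^{-1/2}\mathbf X_J=\boldsymbol\xi+\boldsymbol\Xi ,$$

where $\boldsymbol\xi$ has independent standard normal entries and is independent of $(\boldsymbol\Xi,\mathbf W)$. Each column of $\boldsymbol\Xi$ is $N\{0,3I_n/(\ell-3)\}$. Since $\log p\le k\ell=O(n)$, the event $\max_j\|\boldsymbol\Xi_j\|^2\le Cn/\ell$ has probability tending to one. Condition on $(\boldsymbol\Xi,\mathbf W)$ in this event, and work with the rescaled columns.

*Step 2: one greedy step.* Form $k$ disjoint groups in $J$, each of size $m=\lfloor|J|/k\rfloor$. Then $\ell-C\log\ell\le\log m\le\ell$. Start from the response $\mathbf Wu$. At step $i$, add the column of group $i$ that most reduces the residual sum of squares.

Condition on the earlier groups. For a column in group $i$, let $N$ be its component along the current residual. Let $R$ be the length of its component orthogonal to that residual and to the selected columns. Adding the column reduces the log residual sum of squares by $\log(1+N^2/R^2)$.

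The variables $N$ and $R$ are independent, and different columns give independent pairs. The variable $N$ is normal with variance one, so $N^2$ stochastically dominates $\chi^2_1$. The variable $R^2$ is noncentral chi-squared with $\nu=n-i$ degrees of freedom and noncentrality $\lambda\le Cn/\ell$. For $\ell_0$ large, $\lambda<\nu$.

We make two likelihood ratio comparisons. First, the density of $R^2$ relative to that of $\chi^2_\nu$ is proportional to

$$H(x)=\sum_{j\ge0}\frac{(\lambda x/4)^j}{j!\,(\nu/2)_j},$$

where $(\cdot)_j$ is the rising factorial. Termwise differentiation gives $H'\le\lambda H/(2\nu)$, so $H(x)e^{-\lambda x/(2\nu)}$ is nonincreasing. Hence $R^2$ is stochastically dominated by $\chi^2_\nu/(1-\lambda/\nu)$.

Second, for independent chi-squared variables, $\nu\log(1+\chi_1^2/\chi_\nu^2)$ has density proportional to $e^{-v/2}(1-e^{-v/\nu})^{-1/2}$. Its ratio to the $\chi^2_1$ density is increasing, so this variable stochastically dominates $\chi^2_1$.

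Finally, $\log(1+tx)\ge t\log(1+x)$ for $0\le t\le1$. The reduction from each column therefore stochastically dominates $(1-C/\ell)\chi^2_1/n$.

*Step 3: adding the steps.* The total log reduction stochastically dominates $(1-C/\ell)n^{-1}\sum_{i\le k}V_i$, where the $V_i$ are independent maxima of $m$ independent $\chi^2_1$ variables. Put

$$\mu=2\log m-\log(1+2\log m)\ge2\ell-C\log\ell .$$

For an absolute constant $b>0$ we have $\Pr(\chi_1^2>t)\ge be^{-t/2}/\sqrt{1+t}$. It follows that $\Pr(V_i\le\mu-v)\le\exp(-be^{v/2})$ for $v\ge0$, and hence that $\mathbb Ee^{\mu-V_i}\le C$. By Markov's inequality, with probability at least $1-e^{-x}$ the total log reduction is at least $2c-C(\delta+x/n)$. This proves the claim for one $u$.

*Step 4: uniformity under C4.* For unit vectors $\mathbf y$ in the column space of $\mathbf W$, put $\phi(\mathbf y)=\min_T(1-\mathbf y'P_T\mathbf y)$. Take $\mathbf E_T=\mathbf W$ in Lemma 7. The compression of $P_T$ to this plane has norm at most $1-\Lambda_T$, which is $O_P(c)$ uniformly in $T$. Thus $\phi$ is $O_P(c)$-Lipschitz.

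Apply Step 3 at $\lceil\ell\rceil$ equally spaced points of the unit circle, increasing $x$ by $\log\lceil\ell\rceil$. This gives $\sup\phi\le e^{-2c+O_P(\delta)}+O_P(c/\ell)$. Since $c$ is bounded and $c/\ell\le\delta$, the claim follows. ∎

The following lemma removes the dependence on $p$. Its counting argument resembles the fingerprint method of Kleitman and Winston (1982).

**Lemma 9.** *Suppose C1 holds and $\|w\|\le\sqrt\kappa$. Let $b_T\in\mathbb R^p$ equal $\Sigma_{TT}^{-1}w_T$ on $T$ and zero elsewhere. For $0<t\le1$, the set $\{b_T:|T|\le k\}$ can be covered by $\exp\{Ck\log^2(2/t)\}$ Euclidean balls of radius $t$, where $C$ depends only on $\kappa$.*

*Proof.* Let $\Pi_T$ be the coordinate projection onto $T$. Put $A=I-\Sigma/\kappa$ and $q=1-\kappa^{-2}$. Then $\|A\|\le q$, $\|b_T\|\le\kappa^2$ and

$$b_T=\Pi_T(w/\kappa+Ab_T).$$

Fix an integer $m\ge k$. Starting from $b^{(0)}=0$, define

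$$v^{(i)}=w/\kappa+Ab^{(i)},\qquad b^{(i+1)}=\Pi_{T\cap H_i}v^{(i)} .$$

Here $H_i$ indexes the $\min(m,p)$ coordinates of $v^{(i)}$ that are largest in absolute value, with ties broken by index.

By induction, $\|v^{(i)}\|\le1+q\kappa^2=\kappa^2$. Every coordinate outside $H_i$ is therefore at most $\kappa^2/\sqrt m$ in absolute value, and $T$ contains at most $k$ of them. Thus

$$\|b^{(i+1)}-b_T\|\le q\|b^{(i)}-b_T\|+\kappa^2\sqrt{k/m},$$

and so $\|b^{(L)}-b_T\|\le\kappa^2q^L+\kappa^4\sqrt{k/m}$. This is at most $t$ when

$$L=\lceil\kappa^2\log(2\kappa^2/t)\rceil,\qquad m=k\lceil4\kappa^8/t^2\rceil .$$

Now let $T$ vary. The vector $b^{(i)}$ determines $v^{(i)}$ and $H_i$. The next iterate is then determined by $T\cap H_i$, which has at most $(em/k)^k$ possible values. Hence $b^{(L)}$ takes at most $(em/k)^{kL}$ values, and these are the required centres. ∎

Under C2, let $\mathbf E_T$ contain the $n$ population residuals of $W$ on $X_T$, so that $G_T=\mathbf E_T'\mathbf E_T/n$.

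**Lemma 10.** *Under C1 and C2,*

$$\omega:=\max_T\|M_T^{-1/2}G_TM_T^{-1/2}-I\|=O_P(\varepsilon).$$

*Proof.* After a linear change of $W$, assume $M_\emptyset=I$. Fix a unit vector $u$ and put $w=\operatorname{Cov}(X,u'W)$. Then $ww'\preceq\Sigma$, so Lemma 9 applies.

Let $Z$ be the whitened version of $(W,X)$, and write the residual $u'W-b_T'X$ as $v_T'Z$. We have $\|v_T\|\le1$ and $\|v_T-v_{T^*}\|\le\sqrt\kappa\|b_T-b_{T^*}\|$. Lemma 9 and Dudley's inequality give $\mathbb E\max_T|\xi'v_T|=O(\sqrt k)$ for a standard normal vector $\xi$. By R3,

$$\max_T|u'(G_T-M_T)u|=O_P(\varepsilon).$$

Use this for the two coordinate vectors and their normalized sum. The result follows because $M_T\succeq M_{[p]}\succeq I/\kappa$. ∎

## Appendix C. Proofs of the main results

***Proof of Theorem 1.*** Take $\mathbf E_T=\mathbf W$ in Lemma 7. We have $\widehat M_T\preceq\widehat M_\emptyset$ and $\det\widehat M_T=\Lambda_T\det\widehat M_\emptyset$. Thus (3) holds for all $T$ simultaneously, with $M=\widehat M_T$, $M_0=\widehat M_\emptyset$, $r=c$ and error $O_P(\delta)$. Lemma 8 supplies the further hypothesis of Lemma 6(ii) for all $T_\gamma$ simultaneously. This proves (a) and (b).

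The upper bounds in (c) follow because $z_a$ is 1-Lipschitz. The lower bounds follow from Lemma 6(iii), with $a=\hat\theta_\emptyset$ and $a=0$ respectively. ∎

***Proof of Theorem 2.*** **Part (a).** Since $(I-P_T)\mathbf W=(I-P_T)\mathbf E_T$,

$$\widehat M_T=G_T-\mathbf E_T'P_T\mathbf E_T/n .\tag{5}$$

The rows of $(\mathbf E_TM_T^{-1/2},\ \mathbf X_T\Sigma_{TT}^{-1/2})$ are isotropic and sub-Gaussian, of dimension at most $k+2$. By R4 and a union bound, their sample second moment matrices are all within $O_P(\sqrt c)$ of the identity.

After standardization by $M_T$, the last term of (5) has the form $B'A^{-1}B$. Here $B$ is the off-diagonal block of this second moment matrix and $A$ is its covariate block. The term is therefore $O_P(c)$, uniformly in $T$. Lemma 10 gives the bound on $d$. Finally, $|\hat\theta_T-\theta_T|/\sigma_T\le\sinh d(\widehat M_T,M_T)$, by the Lipschitz property of $z_a$ with $a=\hat\theta_T$.

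**Part (b).** Under C3, $\mathbf E_T$ is independent of $\mathbf X_T$. By (5) and Lemmas 7 and 10, simultaneously for all $T$,

$$\widehat M_T\preceq e^{\omega}M_T,\qquad\det\widehat M_T\ge e^{-2c-O_P(\delta+\omega)}\det M_T .\tag{6}$$

Lemma 6(i) gives $\max_Td(\widehat M_T,M_T)\le c+O_P(\varepsilon)$. Also $|t_T|\le\sqrt n\sinh d(\widehat M_T,M_T)$. This proves both upper bounds.

If $p\le4\kappa n$, then $c\le\varepsilon^2\log(4e\kappa/\varepsilon^2)=O(\varepsilon)$, and $T=\emptyset$ gives the lower bounds. Suppose $p>4\kappa n$. The rows $\Gamma_j$ of the matrix $\Gamma$ in Lemma 8 satisfy $\sum_j\|\Gamma_j\|^2\le2\kappa$. Hence $J_0=\{j:\|\Gamma_j\|^2\le1/n\}$ has at least $p/2$ elements. For $T\subseteq J_0$ with $|T|\le k$,

$$0\preceq I-M_\emptyset^{-1/2}M_TM_\emptyset^{-1/2}=\Gamma_T'\Sigma_{TT}^{-1}\Gamma_T\preceq\kappa\varepsilon^2I .\tag{7}$$

Apply Lemma 8 to the covariates in $J_0$, with $u=u_\gamma$ and $\gamma=\theta_\emptyset\pm\sigma_\emptyset$. Restricting to $J_0$ changes $c$ by $O(k/n)$. Since $\widehat M_\emptyset=G_\emptyset$, we obtain $T\subseteq J_0$ with

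$$u_\gamma'\widehat M_Tu_\gamma\le e^{-2c+O_P(\varepsilon)}u_\gamma'M_\emptyset u_\gamma .$$

By (6) and (7), all parts of Lemma 6 apply with $M_0=M_\emptyset$ and $a=\theta_\emptyset$. Therefore

$$d(\widehat M_T,M_\emptyset)=c+O_P(\varepsilon),\qquad(\hat\theta_T-\theta_\emptyset)/\hat\sigma_T=\pm\sinh c+O_P(\varepsilon).$$

By (7), $d(M_T,M_\emptyset)=O(\varepsilon^2)$. Since $\sigma_\emptyset/\hat\sigma_T=O_P(1)$, we may replace $M_\emptyset$ and $\theta_\emptyset$ by $M_T$ and $\theta_T$ in this display. Multiplying the second relation by $\sqrt{n-|T|-1}=\sqrt n\{1+O(\varepsilon^2)\}$ completes the proof. ∎

***Proof of Theorem 3.*** Let $\widetilde X$ be the population residual of $X_{S^c}$ on $X_S$. Since $M_S=M_{[p]}$ and the data are Gaussian, $\widetilde X$ is independent of $(W,X_S)$. After standardization it satisfies C1 with $\kappa^2$ in place of $\kappa$.

Condition on $(\mathbf W,\mathbf X_S)$ and project onto the orthogonal complement of the columns of $\mathbf X_S$. The projected data satisfy C4 with dimensions $(n-s,p-s,k-s)$. The new value of $\ell$ lies in $[\ell,\ell+\log2]$. The new value of $c$ is therefore bounded and at least $c-s\ell/n$, and the new value of $\delta$ is $O(\delta)$.

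Apply Lemma 8 to the projected data. Its conclusion is uniform in $u$, so it covers the random vector $u=u_{\hat\gamma}$. By (2), $\widehat T$ fits $\mathbf Wu$ at least as well as any set of size at most $k$ that contains $S$. Since $\widehat M_S\preceq G_S\preceq e^\omega M_S$,

$$u'\widehat M_{\widehat T}u\le e^{-2c+O_P(\delta+s\ell/n+\omega)}\,u'M_Su .\tag{8}$$

By Lemma 10, the errors in (6) and (8) are $O_P(\eta)$. Both eigenvalues of $M_S^{-1}M_{\widehat T}$ lie in $[1,\kappa]$, and their product is $e^{2h}$. Thus $0\le h\le\log\kappa$ and

$$M_S\preceq M_{\widehat T}\preceq e^{2h}M_S .\tag{9}$$

By (6), (8) and (9), Lemma 6(ii) applies with $M=\widehat M_{\widehat T}$, $M_0=M_{\widehat T}$ and $r=c$. Lemma 6(i) applies to every $T$. This proves (a).

For (b), put $M=e^{-2h}\widehat M_{\widehat T}$. The same three displays give

$$M\preceq e^{O_P(\eta)}M_S,\qquad\frac{\det M}{\det M_S}\ge e^{-2(c+h)-O_P(\eta)},\qquad\frac{u'Mu}{u'M_Su}\le e^{-2(c+h)+O_P(\eta)} .$$

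Apply Lemma 6 with $M_0=M_S$ and $r=c+h$, recalling that $d$ ignores scale.

Finally, suppose $s$ is bounded and $X_S$ is independent of $X_{S^c}$. Then $\mathbf E_T=\mathbf E_{T\cap S}$, so $\omega$ is a maximum over a bounded number of sets. Hence $\omega=O_P(n^{-1/2})$, and the proof holds with the smaller $\eta$. ∎

***Proof of Corollary 4.*** The last statement of Theorem 3 applies, and the growth conditions give $\eta=o(c)$. Here $\hat\gamma=\theta-1$ and

$$Y-\hat\gamma D=(a_Y+a_D)'X+e_Y+e_D .$$

With $u=u_{\hat\gamma}$, Lemma 6(ii) gives $u'\widehat M_{\widehat T}u=e^{-2c+O_P(\eta)}u'M_{\widehat T}u$. Comparison with (8) yields

$$\sum_{j\in S\setminus\widehat T}(a_{Yj}+a_{Dj})^2=u'(M_{\widehat T}-M_S)u=O_P(\eta).$$

Every term of the sum is a fixed positive number, so $S\subseteq\widehat T$ with probability tending to one. On that event $h=0$ and $\theta_{\widehat T}=\theta$.

At $M_S$ we have $g=\sigma=1$, so (1) equals $-\tanh c$ when $r=c$. Theorem 3(b) gives the formula for $\hat\theta_{\widehat T}$. Lemma 6(iii) with $a=\theta$ gives the formula for $t_{\widehat T}$. Theorem 3(a) gives the matching bound for $\min_Tt_T$. ∎

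***Proof of Proposition 5.*** Condition on $\mathbf W$. Let $\mathbf y_1=\mathbf y/\|\mathbf y\|$ and $\mathbf y_2$ form an orthonormal basis of its column space, and put $B_{ij}=\mathbf y_i'P_T\mathbf y_j$. Up to a common scale, in this basis $\widehat M_T$ is $I-B$ and $F_{\gamma,r}(\widehat M_\emptyset)$ is $\operatorname{diag}(1-B_{11},1)$.

An orthogonal map of $\mathbb R^n$ that fixes $\mathbf y$ changes neither the law of $\mathbf X$ nor the selected set. In computing the law of $B$, we may therefore take $\mathbf y_2$ uniform on the unit sphere of $\mathbf y^\perp$ and independent of $P_T$. This gives

$$\mathbb EB_{22}\le\frac k{n-1},\qquad\mathbb E(B_{12}^2\mid B_{11})\le\frac{B_{11}}{n-1}.$$

Also $1-B_{11}\ge\det(I-B)=\Lambda_T$. By Lemma 7, $B_{11}=O_P(c)$ and the eigenvalues of $I-B$ are bounded away from zero with probability tending to one. The distance is therefore $O_P(B_{22}+|B_{12}|)=O_P(k/n+\sqrt{c/n})$. ∎
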